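# Antennas Divide the Devices, Not the Bandwidth: Fundamental Limits of Massive Digital Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital over-the-air computation (AirComp) aggregates quantized model updates from superposed codewords. Two effects have been observed to shorten these codewords: collisions between devices that hold the same value, and additional receive antennas. This paper determines how the two combine. Let $\mathcal H(m)$ be the entropy of the sum of $m$ quantized blocks. For $K$ single-antenna devices of power $P$ and $M$ receive antennas, we prove that exact aggregation needs at least $\mathcal H(\lfloor K/M\rfloor)/\ln(2+2KP)$ channel uses per block, for every code and every choice of channel directions. The total-capacity bound has $\mathcal H(K)/M$ in place of $\mathcal H(K/M)$, and can be smaller by a factor of order $M$. For an arbitrary quantization codebook, a two-phase scheme meets the new bound within a logarithmic factor over isotropic fading. For a fixed codebook and large $K$ and $P$, we show that $K^\mu$ antennas save at most a fraction $\mu$ of the bandwidth, and that this is sharp. In particular, $K^{o(1)}$ antennas give no multiplexing gain. We prove that this last conclusion persists when the sum is needed only to a given mean square error.

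## I. Introduction

Federated edge learning trains a model by repeatedly summing the updates of many wireless devices at a base station (BS). AirComp performs this summation in the channel. Qiao, Gao, Mashhadi and Gündüz [1] proposed a digital version, MD-AirComp. Each device cuts its update into blocks of $Q$ entries and quantizes them with a shared codebook of $N$ vectors. For each block it sends a sequence of length $L$ determined by the chosen index. The BS estimates the histogram of the indices and forms the sum.

The experiments in [1] identify two ways to reduce $L$. Devices that choose the same index collide, which makes the histogram cheaper to describe. Additional BS antennas also permit shorter sequences. If these savings multiplied, the BS would pay only for the entropy of the aggregate and would spread that cost over its $M$ antennas. The total capacity of the channel leaves room for this. We show that it is impossible, and we determine what is possible instead.

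### A. Related Work

Linear codes for distributed sums originate with Körner and Marton [2]. Nazer and Gastpar developed them for multiple-access channels [3], [4]. Arithmetic sums and histograms are treated in [5], and type-based access in [6], [7]. Multi-antenna AirComp has mostly been studied through beamforming [8]. Dong, Sun and Jafar [9] obtain its degrees of freedom in networks with two transmitters and two receivers.

The available converses for many devices rest on the capacity of a cut [3], [5], [10], [11]. Cuts can be loose when the channel and the function are mismatched [12]. The closest use of additive structure known to us is by Zhu, Lim and Gastpar [13], who show that good computation codes cannot be good multiple-access codes. None of these results determines the value of receive antennas to a large population of single-antenna devices.

Our proofs use several existing ideas:

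- the entropy inequality of Kaimanovich and Vershik [14];
- dissociated sets, as in inverse Littlewood–Offord theory [15] and the study of symmetry sets [16];
- the projection argument of Dembo, Kagan and Shepp [17];
- the accumulation of information over logarithmically many scales, as in the coin problem [18];
- space–time line codes [19], built from orthogonal designs [20].

### B. Contributions

- **A converse beyond the cut-set bound.** We bound the bandwidth by studying independent copies of a single device. The result is non-asymptotic and allows full channel knowledge at all terminals.
- **A matching scheme for every codebook.** We split the codebook into a structured part, which is summed in the air, and a rare part, which is spatially multiplexed. This meets the converse within a factor $O(\ln 2KN)$.
- **Sharp many-device limits.** We find the first-order bandwidth for $M=K^{o(1)}$, for both exact and approximate aggregation. For exact aggregation we also find the largest possible gain from $M=K^\mu$ antennas.

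*Notation:* Logarithms are natural. $H$, $\mathsf h$ and $I$ denote entropy, differential entropy and mutual information. $\|\cdot\|$ is the Euclidean or Frobenius norm. $C$ denotes an absolute constant that may change between occurrences.

## II. System Model

There are $K$ single-antenna devices and a BS with $M\le K$ antennas. Device $k$ holds a sequence $S_k$ of $n$ quantized blocks. All blocks are independent, with a common law $p$ whose support is a codebook $\mathcal U\subset\mathbb R^Q$ of size $N$. The BS wants $\bar S=\sum_kS_k$. If $\mathcal U$ is the standard basis of $\mathbb R^N$, then $\bar S$ is the sequence of histograms recovered in [1].

Over $\ell$ real channel uses the BS receives

$$
Y=\sum_{k=1}^K\mathbf h_k\mathbf x_k^T+Z\in\mathbb R^{M\times\ell},\qquad \|\mathbf h_k\|^2=M,\qquad \mathbb E\|\mathbf x_k\|^2\le\ell P. \tag{1}
$$

The entries of $Z$ are independent standard Gaussians. The normalization of $\mathbf h_k$ represents power control. We call the channel *isotropic* if the $\mathbf h_k$ are drawn independently and uniformly from their sphere.

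The encoders may differ and may use private randomness. All terminals know the channel vectors and a shared random variable $\omega$, independent of the sources. Let $L^*$ be the infimum of $\limsup \ell/n$ over code sequences that recover $\bar S$ with vanishing error probability as $n\to\infty$.

The source enters our results through

$$
\mathcal H(m)=H\big(S^{(1)}+\dots+S^{(m)}\big),
$$

where the $S^{(i)}$ are independent blocks with law $p$. The increment $\mathcal H(m)-\mathcal H(m-1)$ is the information that the sum carries about one summand. By data processing it is nonincreasing in $m$, so $\mathcal H$ is concave. Comparing the entropy of $\bar S$ with the total capacity of (1) gives the standard bound

$$
L^*\ge\frac{2\mathcal H(K)}{M\ln(1+KP)}. \tag{2}
$$

**Remark 1.** Our converses use only that the received signal of each device lies in a subspace of dimension at most $\ell$ and has mean energy at most $M\ell P$. They therefore also cover time-varying fading, and complex baseband after counting real dimensions.

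## III. The Proposed Two-Phase Scheme

### A. Codebook Splitting

The scheme relies on the fact that slow growth of $\mathcal H$ forces additive structure.

**Proposition 1.** *For every $m\ge1$ there are $s_0\in\mathcal U$, a set $\mathcal U_0\subset\mathcal U$, and vectors $d_1,\dots,d_t$ such that*

$$
t\le3\mathcal H(m),\qquad p(\mathcal U\setminus\mathcal U_0)\le 3\mathcal H(m)/m,
$$

*and every element of $\mathcal U_0$ equals $s_0+\sum_iu_id_i$ for some $u\in\{-1,0,1\}^t$.*

*Proof.* See Appendix A. ∎

We apply this with $m=\lfloor K/M\rfloor$ and call a block *rare* if it lies outside $\mathcal U_0$. A rare block is assigned the coefficient vector $u=0$. Every other block is assigned a fixed vector $u$ that represents it.

### B. Transmitter Design

*1) Pre-equalization.* For every $M$ there are real square matrices $A_1,\dots,A_M$ of a common size with $A_i^TA_j+A_j^TA_i=2\delta_{ij}I$ [20]. Hence $O_k=M^{-1/2}\sum_i[\mathbf h_k]_iA_i$ is orthogonal. Device $k$ multiplies each segment of its signal by $O_k^T$. The BS multiplies the corresponding segment at antenna $i$ by $M^{-1/2}A_i$ and adds the results. As in [19], this turns (1) into a single-antenna channel with unit gains and standard Gaussian noise.

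*2) Aligned phase.* We describe this phase for $t$ integer coefficients per block, each in $[-b,b]$ with $b\ge1$. Stack the coefficients of device $k$ into $u_k\in\mathbb Z^\nu$, where $\nu=tn$. Put $\Delta=2\sqrt P$. Shared randomness supplies two independent matrices with independent entries:

- $G$, of size $\ell_1\times\nu$, with entries $\mathcal N(0,P/(b^2\nu))$;
- $F$, of size $\ell_2\times\nu$, with entries uniform on $\mathbb R/\Delta\mathbb Z$.

Over the pre-equalized channel, the device sends $Gu_k$. It then sends $Fu_k$, reduced modulo $\Delta$ into $[-\sqrt P,\sqrt P)^{\ell_2}$. Both segments meet the power constraint.

*3) Individual phase.* Partition the devices into groups so that each $\mathbf h_k$ is at distance at least $\sqrt M/2$ from the span of the other vectors in its group. Singletons qualify. Let $\gamma$ be the least number of groups needed. The groups transmit in turn with power $\gamma P$. Each device uses ordinary source and channel codes to send the positions and values of its rare blocks.

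### C. Receiver Design

Let $B=\sum_ku_k$, and let $y_1,y_2$ be the two received segments of the aligned phase. The BS looks for the unique $B'\in\mathbb Z^\nu$ satisfying

$$
\|B'-\mathbb EB\|^2\le2Kb^2\nu,\qquad \|y_1-GB'\|^2\le2\ell_1,\qquad \operatorname{dist}^2(y_2-FB',\Delta\mathbb Z^{\ell_2})\le2\ell_2. \tag{3}
$$

**Proposition 2.** *Let the coefficient blocks be independent across devices and i.i.d. over time, and let $P\ge240b^2$. For every channel, the aligned phase recovers $B$ with vanishing error probability if*

$$
\frac{\ell_1}{\nu}\ge\frac{\ln(312Kb^2)}{\ln(KP)},\qquad \frac{\ell_2}{\nu}\ge\frac8{\ln P}.
$$

*Proof.* See Appendix B. ∎

In the individual phase, the BS separates the devices of each group by zero forcing. For each block position it then knows the number $R$ of rare blocks and their values. It adds those values to $(K-R)s_0+\sum_iB_id_i$, where the $B_i$ are the summed coefficients at that position. The result is the desired sum.

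## IV. Fundamental Limits

### A. Exact Aggregation

**Theorem 1.** *Every code on every channel (1) satisfies, for each integer $m\ge1$,*

$$
n\mathcal H(m)\le\frac\ell2\left[\ln(2+2mMP)+\frac{mM}K\ln(1+KP)\right]+\Big(1+\frac mK\Big)H(\bar S\mid Y,\omega). \tag{4}
$$

*Consequently,*

$$
L^*\ge\frac{\mathcal H(\lfloor K/M\rfloor)}{\ln(2+2KP)}. \tag{5}
$$

*Proof.* See Appendix C. ∎

**Remark 2.** A typical device uses a share $1/K$ of the capacity of the receiver. Adding $K/M$ independent copies of it therefore costs only about one antenna's worth of information. The proof shows that, up to this cost, the superposition of the copies determines the sum of their data. But all copies arrive from the same direction, so their superposition is a single-antenna signal.

**Theorem 2.** *Let $P\ge1$ and $\mathcal H(1)\ge1/K$. For every codebook and every law $p$, the isotropic channel satisfies*

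$$
\mathbb E L^*\le C\ln(2KN)\,\frac{\mathcal H(\lfloor K/M\rfloor)}{\ln(2+2KP)}.
$$

*Proof.* See Appendix D. ∎

Thus, up to a logarithmic factor, $M$ antennas are worth as much as dividing the number of devices by $M$. Collisions help only to the extent that they already occur among $K/M$ devices. For uniform histograms the logarithmic gap disappears.

**Corollary 1.** *Consider histogram recovery with $N$ equiprobable indices. Let $N=\lceil K^\alpha\rceil$, $M=\lceil K^\mu\rceil$ and $P=K^\beta$, where $\alpha>0$, $0\le\mu<1$, $\beta\ge0$ and $\alpha\ne1-\mu$. On the isotropic channel,*

$$
\mathbb EL^*=\Theta\big(\min\{N,K/M\}\big)\qquad(K\to\infty).
$$

*The lower bound holds for every channel.*

*Proof.* See Appendix D. ∎

For a fixed codebook we can identify the leading constant. Let $r$ be the rank of the additive group generated by $\mathcal U-\mathcal U$.

**Theorem 3.** *Fix $p$ with $r\ge1$. Let $K,P\to\infty$ with $\ln M/\ln K\to\mu<1$, and put $L_0=r\ln K/\ln(KP)$. Uniformly over channels,*

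$$
(1-\mu-o(1))L_0\le L^*\le(1+o(1))L_0.
$$

*The lower bound is attained when the devices are split evenly among $M$ orthogonal directions.*

*Proof.* See Appendix E. ∎

**Remark 3.** A lattice codebook has $r\le Q$. A codebook drawn from a density has $r=N-1$ almost surely, and its exact sum reveals the whole histogram. For exact aggregation from many devices, the rank of the codebook sets the overhead.

**Remark 4.** Suppose that each $\mathbf x_k$ is a fixed linear image of a vector in $\{\pm1\}^\ell$, as with the pre-equalized sequences of [1]. Appendix C shows that the first logarithm in (4) can then be replaced by $\ln(6m)$. Letting $m$ grow slowly gives $\ell/n\ge r-o(1)$ for a fixed $p$, whenever $M\ln(1+KP)=o(K)$. The gains reported in [1] are consistent with this, since $K/M$ is small in those experiments.

### B. Approximate Aggregation

Learning tolerates aggregation errors, so we now drop exact recovery. Let $p$ be any fixed law on $\mathbb R^Q$ with mean zero and identity covariance, not necessarily discrete. Define $L^*(D)$ as before, with the requirement

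$$
\limsup_{n\to\infty}\frac{\mathbb E\|\hat S-\bar S\|^2}{KnQ}\le D,\qquad 0<D<1.
$$

**Theorem 4.** *Let $K,P\to\infty$ with $\ln P/\ln K\to\beta<\infty$ and $\ln M/\ln K\to\mu<1/2$. Uniformly over channels,*

$$
\frac{1-2\mu}{2+\beta-\mu}(1-D)Q-o(1)\le L^*(D)\le\frac{(1-D)Q}{2+\beta}+o(1).
$$

*In particular, $L^*(D)\to(1-D)Q/(2+\beta)$ when $M=K^{o(1)}$.*

*Proof.* See Appendix F. ∎

### C. Communication Overhead

Table I compares these results with the total-capacity bound.

**Table I.** Channel uses per block for $P=K^{\beta+o(1)}$, under the hypotheses of Corollary 1 and Theorems 3 and 4.

| Task | Total-capacity bound | Optimal value |
|---|---|---|
| Uniform histogram | $O(\min\{N,K\}/M)$ | $\Theta(\min\{N,K/M\})$ |
| Exact sum, $M=K^{o(1)}$ | $\sim r/(M(1+\beta))$ | $\sim r/(1+\beta)$ |
| Sum with error $D$, $M=K^{o(1)}$ | $O(1/(M\ln K))$ | $\sim(1-D)Q/(2+\beta)$ |

## V. Conclusions

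We have characterized the bandwidth of multi-antenna digital AirComp within a logarithmic factor for an arbitrary codebook, and to first order in the main many-device regimes. The governing quantity is the entropy of the sum of $K/M$ updates. The savings from collisions and from antennas therefore do not multiply.

Three questions remain. We have not determined the leading constant for isotropic channels when $\mu>0$. Our converse for approximate aggregation stops at $M\approx\sqrt K$. Finally, our decoder is not computationally efficient, and its individual phase needs device identities and channel knowledge at the BS.

## Appendix

For independent $A,B,W$ in an abelian group, the chain rule and data processing give the inequality of [14]:

$$
\begin{aligned}
I(A+B;A+B+W)&\le I(A;A+B+W)+I(B;B+W)\\
&\le I(A;A+W)+I(B;B+W).
\end{aligned} \tag{6}
$$

We also use that a ball of radius $\sqrt{aq}$ in $\mathbb R^q$ has volume at most $(2\pi ea)^{q/2}$.

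### A. Proof of Proposition 1

Let $T$ be a sum of $m-1$ independent blocks, and let $\epsilon\in\{0,1\}$ be an independent fair bit. Define $j(d)=I(\epsilon;\epsilon d+T)$. For two further independent blocks $X_0,X_1$,

$$
\begin{aligned}
\mathbb E\,j(X_1-X_0)&=I(\epsilon;X_\epsilon+T\mid X_0,X_1)\le I(X_\epsilon;X_\epsilon+T)\\
&=\mathcal H(m)-\mathcal H(m-1)\le\mathcal H(m)/m.
\end{aligned}
$$

Choose $s_0\in\mathcal U$ with $\mathbb E\,j(X_1-s_0)\le\mathcal H(m)/m$, and set

$$
\mathcal U_0=\{s\in\mathcal U:\ j(s-s_0)\le\tfrac12\ln2\}.
$$

Since $2/\ln2<3$, Markov's inequality gives the bound on $p(\mathcal U\setminus\mathcal U_0)$.

Choose a maximal set $\{d_1,\dots,d_t\}\subset\mathcal U_0-s_0$ whose $2^t$ subset sums are distinct. By maximality, every element of $\mathcal U_0-s_0$ is a combination of the $d_i$ with coefficients in $\{-1,0,1\}$. Let $X=\sum_i\epsilon_id_i$, with independent fair bits $\epsilon_i$. By (6),

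$$
t\ln2=H(X)\le H(X+T)=H(T)+I(X;X+T)\le\mathcal H(m)+\tfrac t2\ln2.
$$

Hence $t\le3\mathcal H(m)$. ∎

### B. Proof of Proposition 2

By the law of large numbers, $B$ passes all three tests in (3) with probability tending to one. Condition on sources and noise for which it does. A competing candidate is $B+d$, where $d\ne0$ is an integer vector with $\|d\|^2=\rho\nu$ and $\rho\le8Kb^2$.

Place a unit cube around each integer point. For $\rho\ge1$, the number of points with $\|d\|^2\le\rho\nu$ is then at most

$$
\big(2\pi e(\sqrt\rho+\tfrac12)^2\big)^{\nu/2}\le(39\rho)^{\nu/2}.
$$

*Candidates with $\rho\ge1$.* The density of $Gd$ is at most $(2\pi P\rho/b^2)^{-\ell_1/2}$. Such a candidate therefore passes the second test with probability at most $(6b^2/(P\rho))^{\ell_1/2}$. Since $P/(6b^2)>39$, the ratio

$$
\frac{\ln(39\rho)}{\ln(P\rho/(6b^2))}
$$

increases with $\rho$. At $\rho=8Kb^2$ it is strictly smaller than $\ln(312Kb^2)/\ln(KP)$. There are only $O(n)$ possible values of $\|d\|^2$, so the union bound tends to zero.

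*Candidates with $\rho<1$.* There are at most $39^{\nu/2}$ of these. Because $d$ is a nonzero integer vector, $Fd$ is uniform on the torus. Each candidate thus passes the third test with probability at most $(\pi e/P)^{\ell_2/2}\le P^{-\ell_2/4}$. Since $2\ln39<8$, this union bound also tends to zero. ∎

The proof uses only that the noise is independent of $(G,F)$ and obeys the two energy bounds with probability tending to one.

### C. Proof of Theorem 1

All information quantities are conditioned on $\omega$. Put $V_k=\mathbf h_k\mathbf x_k^T$, $E=H(\bar S\mid Y)$, and

$$
\delta_k=I(V_k,S_k;\,Y,\bar S).
$$

The pairs $(V_k,S_k)$ are independent given $\omega$, so

$$
\sum_k\delta_k\le I\big((V_k,S_k)_{k\le K};Y,\bar S\big)\le\frac{M\ell}2\ln(1+KP)+E. \tag{7}
$$

Fix $k$. Let $W=Y-V_k$ and $B=\bar S-S_k$. Conditioning on $(V_k,S_k)$ shows that $H(B\mid W)\le E$.

Let $(T,T_S)$ be the sum of $m$ fresh copies of $(V_k,S_k)$, independent given $\omega$. Let $\zeta$ be an independent standard Gaussian vector in the $\ell$-dimensional signal space of device $k$, and put $U=T+\zeta$. The Gaussian capacity bound in that space gives

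$$
I(T_S;U)\le\frac\ell2\ln(1+mMP). \tag{8}
$$

Now apply (6) to pairs, with background $(W,B)$. Each copy contributes $\delta_k$. The pair $(\zeta,0)$ contributes at most $I(\zeta;\zeta+Z)\le\frac\ell2\ln2$. Therefore

$$
\begin{aligned}
m\delta_k+\frac\ell2\ln2&\ge I(U,T_S;\,U+W,T_S+B)\\
&\ge I(T_S;\,T_S+B\mid U,W)\\
&=H(T_S+B\mid U,W)-H(B\mid W)\\
&\ge H(T_S\mid U)-E.
\end{aligned} \tag{9}
$$

The last step conditions on $B$ and uses the independence of $(U,T_S)$ and $(W,B)$.

Since $n\mathcal H(m)=I(T_S;U)+H(T_S\mid U)$, combining (8) and (9), averaging over $k$, and using (7) proves (4). If the error probability vanishes, Fano's inequality gives $E=o(n)$. Taking $m=\lfloor K/M\rfloor$ proves (5).

For Remark 4, omit $\zeta$. Then $U$ is a function of a sum of $m$ sign vectors. The maximum-entropy bound for integer variables replaces (8) by

$$
H(U)\le\frac\ell2\ln\!\big(2\pi e(m/4+1/12)\big)\le\frac\ell2\ln(6m).
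$$

The stated consequence follows from (11) below. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $m=\lfloor K/M\rfloor$.

*Aligned phase.* Apply Proposition 2 with $b=1$, using power $240P$ during a fraction $1/240$ of the phase. The cost per block is at most

$$
240t\left[\frac{\ln(312K)}{\ln(240KP)}+\frac8{\ln(240P)}\right]\le\frac{Ct\ln(2K)}{\ln(2+2KP)}, \tag{10}
$$

where $t\le3\mathcal H(m)$.

*Number of groups.* Start with at most $3K/M$ groups of size at most $\lceil M/2\rceil$. For each device, consider the squared distance of $\mathbf h_k$ from the span of the others in its group, divided by $M$. This is either the constant one or a beta variable with mean at least $1/2$ and variance at most $1/(2M+4)$. By Chebyshev's inequality it falls below $1/4$ with probability at most $8/M$. Move each such device into its own group, which can only increase the other distances. Hence

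$$
\mathbb E\gamma\le11K/M\le22m.
$$

Also $\gamma\ge K/M$, since the vectors in a group are linearly independent. Zero forcing thus gives each device a signal-to-noise ratio of at least $\gamma PM/4\ge KP/4$.

*Individual phase.* Let $H_{\rm r}$ be the entropy of the variable that equals the block if it is rare and is blank otherwise. The phase costs $2\gamma H_{\rm r}/\ln(1+KP/4)$ uses per block.

Put $q=3\mathcal H(m)/m$, so that $q\ge3/K^2$. If $q\le1$, then $H_{\rm r}\le q\ln(eN/q)$. Otherwise $H_{\rm r}\le\ln N$. In both cases $H_{\rm r}\le q\ln(NK^2)$. Taking expectations and adding (10) proves Theorem 2.

*Upper bound in Corollary 1.* The aligned phase alone, applied to the $N$ indicator coordinates, costs $O(N)$. The individual phase alone, with all blocks declared rare, costs $O(K/M)$ on average.

*Lower bound in Corollary 1.* Suppose first that $\alpha>1-\mu$. Each histogram arises from at most $m!$ sequences, so

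$$
\mathcal H(m)\ge m\ln(N/m)=\Omega(m\ln K).
$$

Suppose next that $\alpha<1-\mu$. The histogram has the law of $N$ independent Poisson variables of mean $m/N$, conditioned to sum to $m$. A Poisson law of mean $\lambda$ has atoms of size at most $\lambda^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt m)$. Hence

$$
\mathcal H(m)\ge\frac N2\ln\frac mN-\ln(e\sqrt m)=\Omega(N\ln K).
$$

In both cases (5) completes the proof. ∎

### E. Proof of Theorem 3

Identify the group generated by $\mathcal U-\mathcal U$ with $\mathbb Z^r$. After a fixed codeword is subtracted, each block has integer coordinates bounded by a constant $b$. Proposition 2 with $t=r$ gives the upper bound, because $1/\ln P=o(\ln K/\ln(KP))$.

By the local limit theorem, the largest atom of a sum of $m$ blocks is $O(m^{-r/2})$. Therefore

$$
\mathcal H(m)\ge\frac r2\ln m-O(1). \tag{11}
$$

Take $m=\lfloor K/(M\ln K)\rfloor$ in (4). Then $\ln m=(1-\mu+o(1))\ln K$, and the bracket is at most $(1+o(1))\ln(KP)$. This gives the lower bound.

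For orthogonal directions, the channel splits into $M$ parallel single-antenna channels. Each has at most $\lceil K/M\rceil$ devices, of received power $MP$. Applying Proposition 2 to all of them simultaneously gives $L^*\le(1-\mu+o(1))L_0$. ∎

### F. Proof of Theorem 4

*1) Lower bound.* Put $\nu=nQ$. We may assume $\ell\le\nu$. All information quantities and conditional expectations are also conditioned on $\omega$.

Split the noise into $K$ independent parts $Z_k$, each of variance $1/K$ per entry. Redefine $V_k=\mathbf h_k\mathbf x_k^T+Z_k$, so that $Y=\sum_kV_k$. Let

$$
g=\mathbb E[\bar S\mid Y],\qquad \kappa=\frac{\mathbb E\|g\|^2}{K\nu}\le1,\qquad \Psi_k=\mathbb E[g\mid V_k].
$$

The optimal normalized error is $1-\kappa$, so it suffices to bound $\kappa$. We write $\operatorname{avg}$ for uniform averages over devices, or over subsets of a given size. Independence gives

$$
\operatorname{avg}\mathbb E\langle S_k,\Psi_k\rangle=\kappa\nu,\qquad \operatorname{avg}\mathbb E\|\Psi_k\|^2\le\kappa\nu. \tag{12}
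$$

**Step 1: small groups compute an almost additive function.** For a set $\mathcal A$ of $a$ devices, the function $\mathbb E[g\mid(V_k)_{k\in\mathcal A}]$ depends only on $Y_{\mathcal A}=\sum_{k\in\mathcal A}V_k$. Write it as $\sum_{k\in\mathcal A}\Psi_k+R_{\mathcal A}$.

In the orthogonal Hoeffding decomposition of $g$, the remainder $R_{\mathcal A}$ consists of the components indexed by subsets of $\mathcal A$ of size at least two. A given such subset lies in a random $\mathcal A$ with probability at most $(a/K)^2$. Hence

$$
\operatorname{avg}\mathbb E\|R_{\mathcal A}\|^2\le a^2\nu/K. \tag{13}
$$

**Step 2: copies of one device do the same.** Fix a small $\eta>0$, and define

$$
\Lambda=1+M\ln(K+K^2P),\qquad J=\left\lfloor\frac{\eta^8K}{9\Lambda^2}\right\rfloor.
$$

For $1\le j\le J$, take $a=\lceil j\Lambda/\eta^2\rceil$. Then $(a+1)^2\le\eta^4Kj$, and in particular $a+1\le K$. Let $\zeta\sim\mathcal N(0,\eta^2jI_\nu)$ be independent of everything else. Define

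$$
\widetilde Y_{\mathcal A}=\Big(Y_{\mathcal A},\ \sum_{k\in\mathcal A}\Psi_k+\zeta\Big),\qquad
e_{\mathcal A}=\mathsf h(\widetilde Y_{\mathcal A})-\mathsf h(Y_{\mathcal A})-\mathsf h(\zeta)\ge0.
$$

The Gaussian maximum-entropy bound gives $e_{\mathcal A}\le\mathbb E\|R_{\mathcal A}\|^2/(2\eta^2j)$. By (13), its average is at most $\eta^2\nu/2$ for sets of size $a$ or $a+1$.

Let $f(c)=\operatorname{avg}_{|\mathcal A|=c}\mathsf h(\widetilde Y_{\mathcal A})$ for $c\ge1$. The increment $f(c+1)-f(c)$ is the average, over $k\notin\mathcal A$, of $I(V_k,\Psi_k;(V_k,\Psi_k)+\widetilde Y_{\mathcal A})$. It is nonincreasing in $c$ by data processing. Using the power constraint for $f(a+1)$ and the noise entropy for $f(1)$, we obtain

$$
f(a+1)-f(a)\le\frac{f(a+1)-f(1)}a\le\frac{M\ell\ln(K+K^2P)+\eta^2\nu}{2a}\le\frac{\eta^2\nu}{2j}. \tag{14}
$$

Take $|\mathcal A|=a$ and $k\notin\mathcal A$. Let $(T_j,\Phi_j)$ be the sum of $j$ fresh copies of $(V_k,\Psi_k)$. Conditioning on $T_j$, and then on the devices in $\mathcal A$, shows that

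$$
\mathsf h\big(\widetilde Y_{\mathcal A}+(T_j,\Phi_j)\big)\ge\mathsf h(Y_{\mathcal A})+\mathsf h(\Phi_j+\zeta\mid T_j).
$$

By (6) and (14), the left side exceeds $\mathsf h(\widetilde Y_{\mathcal A})$ by at most $\eta^2\nu/2$ on average. Together with the bound on $e_{\mathcal A}$, this yields

$$
\operatorname{avg}I(\Phi_j;\Phi_j+\zeta\mid T_j)\le\eta^2\nu. \tag{15}
$$

**Step 3: the copies gain entropy at every scale.** Put $i=\lceil\eta j\rceil$, and let $\bar S_i$ be the sum of the sources of the first $i$ copies. The central limit theorem in $\mathbb R^Q$ holds in quadratic Wasserstein distance. Applying it block by block gives a threshold $j_0\ge1/\eta$, depending only on $p$ and $\eta$, with the following property. For $j\ge j_0$ there is a vector $\xi\sim\mathcal N(0,I_\nu)$, generated from $\bar S_i$ and independent randomness, such that

$$
\mathbb E\|\xi-\bar S_i/\sqrt i\|^2\le\eta^2\nu.
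$$

For any function $w$ of an observation $O$, the Donsker–Varadhan inequality gives

$$
I(\xi;O)\ge\mathbb E\langle w,\xi\rangle-\tfrac12\mathbb E\|w\|^2.
$$

Take $O=\Phi_j+\zeta$ and $w=(\sqrt i/j)O$. By (12) and Cauchy–Schwarz, the two expectations have averages at least $(i/j)\nu(\kappa-\eta)$ and at most $(i/j)\nu(\kappa+\eta^2)$, respectively. Also,

$$
I(\xi;T_j)\ge I(\xi;O)-I(\Phi_j;O\mid T_j).
$$

Using (15) and $i/j\ge\eta$, we conclude that

$$
\operatorname{avg}I(\xi;T_j)\ge\frac ij\,\nu\Big(\frac\kappa2-3\eta\Big). \tag{16}
$$

Let $T_j'$ be the projection of $T_j$ onto the $\ell$-dimensional signal space of device $k$. The orthogonal component is noise independent of $(\xi,T_j')$. Therefore

$$
I(\xi;T_j)=I(\xi;T_j')\le I(T_i';T_j')=\mathsf h(T_j')-\mathsf h(T_{j-i}'). \tag{17}
$$

**Step 4: summation over scales.** Start from $j=J$ and replace $j$ by $j-i$ until $j<j_0$. At each step $i/j\le2\eta$, so $i/j\ge(1-2\eta)\ln(j/(j-i))$. The entropies in (17) telescope. Their total is at most $\frac\ell2\ln(J(1+KMP))$, by the power constraint at the first scale and the noise entropy at the last. Thus, whenever $\kappa>6\eta$,

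$$
\frac\ell n\ge Q(\kappa-6\eta)(1-2\eta)\frac{\ln(J/j_0)}{\ln(J(1+KMP))}.
$$

Since $J=K^{1-2\mu+o(1)}$, the last fraction tends to $(1-2\mu)/(2+\beta-\mu)$. Letting $\eta\to0$ proves the lower bound.

*2) Upper bound.* Fix $\eta\in(0,D)$ and use the pre-equalized channel. Send $n_a$ blocks in analog form and $n_d$ blocks digitally, where

$$
n_a+n_d=\lceil n(1-D)/(1-\eta)\rceil.
$$

Estimate the remaining blocks by zero.

Quantize the digital blocks with a fixed finite uniform scalar quantizer whose mean square error is at most $\eta$ per coordinate. Send them through the aligned phase with power $P/2$. During its first segment, each device also adds one analog coordinate per channel use, scaled by $(\eta K)^{-1/2}$. Thus $\ell_1=n_aQ$, and the power constraint holds for large $K$.

The analog signals raise the noise power to $1+1/\eta$. By the observation at the end of Appendix B, Proposition 2 applies with $P$ replaced by $\eta P/(2+2\eta)$. As $K\to\infty$, it permits

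$$
\ell_1=(1+o(1))\frac{n_dQ}{1+\beta},\qquad \ell_2=o(1)\,n_dQ.
$$

After decoding, the BS subtracts $GB$ and obtains the analog sums with normalized error $\eta$. The digital sums have normalized error at most $\eta$ once the known mean of the quantization error is removed.

If (3) has no unique solution, the BS outputs zero. In every case its estimate has squared norm $O(n)$. Since $\|\bar S\|^2/n$ is uniformly integrable, decoding failures contribute only $o(n)$ to the error. The limiting normalized error is therefore at most $D$, and

$$
\frac\ell n\le\frac{(1-D)Q}{(1-\eta)(2+\beta)}+o(1).
$$

Letting $\eta\to0$ completes the proof. ∎

## References

[1] L. Qiao, Z. Gao, M. B. Mashhadi, and D. Gündüz, "Massive digital over-the-air computation for communication-efficient federated edge learning," arXiv:2405.15969, 2024.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

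[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[4] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[5] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," arXiv:1310.7112, 2013.

[6] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[7] K.-H. Ngo, D. P. Krishnan, K. Okumus, G. Durisi, and E. G. Ström, "Type-based unsourced multiple access," in *Proc. IEEE SPAWC*, 2024.

[8] G. Zhu and K. Huang, "MIMO over-the-air computation for high-mobility multimodal sensing," *IEEE Internet Things J.*, 2019.

[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

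[10] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[11] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[12] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

[13] J. Zhu, S. H. Lim, and M. Gastpar, "Communication versus computation: Duality for multiple access channels and source coding," arXiv:1707.08621, 2017.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[15] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. of Math.*, 2009.

[16] I. Shkredov and S. Yekhanin, "Sets with large additive energy and symmetric sets," *J. Combin. Theory Ser. A*, 2011.

[17] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, 2001.

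[18] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

[19] J. Joung, "Space–time line code," *IEEE Access*, 2018.

[20] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space–time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, 1999.
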